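\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\R{\mathbb R}
\def\e{\varepsilon}
\def\cK{\mathcal K}
\def\cQ{\mathcal Q}
\def\cR{\mathcal R}
\def\cS{\mathcal S}
\def\cL{\mathcal L}
\def\cD{\mathcal D}

\title{\bf Stability of Continuous-Time Stochastic Model Predictive Control:\\
A Short Proof, with Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"u, Ma and Zuazua stated three mean-square stability theorems for
stochastic model predictive control (SMPC) based on an $L^2$-stabilizable
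linear prediction model. We show by examples that the statements in their
December 2025 preprint need correction: a decay rate is defined with the
wrong eigenvalue, and the local theorem is false at any rate.

We prove the corrected theorems from two short lemmas. The first traps the
Riccati flow between explicit scalar multiples of its limit. The second
provides one Lyapunov function for the state and the prediction error.

For linear systems and for systems with a globally Lipschitz modeling error,
this gives the original estimates in full, with the corrected rate. For
$C^1$ systems of arbitrary growth, a long enough prediction horizon and small
enough initial data, it gives the original local estimate conditionally on
the state never leaving a small ball, an event of probability $1-O(|x|^2)$.
The conditioning cannot be removed.
\end{abstract}

\section{Introduction}

{\it Model predictive control} builds a feedback by solving a finite-horizon
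optimal control problem at each measurement and using only the beginning of
its solution. Whether the resulting loop is stable is the basic question of
the theory \cite{GP}. For deterministic systems with a linear prediction
model, Veldman and Zuazua \cite{VZ} answered it through the convergence of a
Riccati equation.

L\"u, Ma and Zuazua \cite{LMZ} took this approach to stochastic differential
equations (SDEs). Their main results, Theorems 2.1--2.3, concern linear,
globally Lipschitz and polynomially growing systems. Following Sun, Wang and
Yong \cite{SWY}, they obtain the Riccati convergence from a uniform bound, a
qualitative limit theorem and a fixed-point argument. Each of the three
theorems then has its own proof, and the last two involve integral
inequalities with delay.

Qiu and Liu \cite{QL} recently added measurement noise to the scheme. They
quote the Riccati estimates from \cite{LMZ} and use a comparison lemma with
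delay. They already work with the corrected rate $\lambda^*$ below, and under
polynomial growth they prove a second-moment estimate before exit from a ball
and a bound on the exit probability. For sample-and-hold feedback, Sun, Wang,
Zhou, Lin and Mao \cite{SWZLM} showed that almost sure stability can fail,
and proved stability with high probability under fast sampling. The form of
our corrected statements therefore has precedents. Our main contribution is
the proof.

\begin{enumerate}
\item[(i)] We prove Theorems 2.1 and 2.2 of \cite{LMZ}, with the decay rate
corrected and nothing else weakened (Theorems \ref{T1} and \ref{T2}). The
printed rate is false in general (Example \ref{E1}).
\item[(ii)] Theorem 2.3 of \cite{LMZ} cannot be proved: both its conclusion
and its radius for the initial data are false (Examples \ref{E2} and
\ref{E3}). For a smaller radius we prove its estimate conditionally on
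non-exit from a ball, and we bound the exit probability (Theorem \ref{T3}).
This needs only $C^1$ coefficients, with no growth condition.
\end{enumerate}

Apart from standard It\^o calculus, the only result we quote is the textbook
solution of the finite-horizon stochastic linear-quadratic (SLQ) problem. No
fixed-point argument, delay inequality or higher moment estimate is needed.
Both of our tools adapt known ideas. Comparison with scalar multiples of an
equilibrium appears in relaxed dynamic programming \cite{LR} and in the work
of Gaubert and Qu \cite[Theorem 3.7]{GQ}, who apply it to the stochastic
Riccati flow on positive definite matrices. Weighting a sampling error by a
decreasing function of the time since the last sample is the device of
Carnevale, Teel and Ne\v{s}i\'c \cite{CTN} for deterministic networked
systems. The use of stopped supermartingales is classical \cite{Kh}.

All references to \cite{LMZ} are to the version of December 2025. The
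citations in \cite{QL} suggest that a revised version exists; we have not
seen it.

Section 2 contains the scheme, the theorems and the counterexamples, and
Section 3 states the two lemmas. Section 4 lists some open questions. The
theorems and the lemmas are proved in the Appendix.

We use the following notation. $W$ is a scalar Brownian motion with augmented
filtration $\mathbb F=\{\mathcal F_t\}$. For matrices, $|\cdot|$ is the
spectral norm, and symmetric matrices are ordered as quadratic forms. We
write $|y|_S^2=\langle Sy,y\rangle$.

\section{Formulation of the problem and main results}

\subsection{The control system and the plant model}

The {\it control system}, with state in $\R^n$ and control in $\R^m$, is
\begin{equation}\label{sys}
dY=b(Y,u)\,dt+\sigma(Y,u)\,dW,\qquad Y(0)=x,
\end{equation}
where $b(0,0)=\sigma(0,0)=0$. Predictions are made with the {\it plant model}
\begin{equation}\label{model}
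dX=(AX+Bu)\,dt+(CX+Du)\,dW .
\end{equation}
The modeling errors are
\[
f(y,u)=b(y,u)-Ay-Bu,\qquad g(y,u)=\sigma(y,u)-Cy-Du .
\]
Fix symmetric matrices $Q>0$, $R>0$, $G\ge0$, and put
\[
\ell(y,u)=|y|_Q^2+|u|_R^2,\qquad
J_\infty(x;u)=\frac12\,\E\int_0^\infty\ell(Y,u)\,dt .
\]

\subsection{The SMPC algorithm}

For a symmetric matrix $S\ge0$ let
\begin{align*}
\cQ(S)&=SA+A^\top S+C^\top SC+Q, & \cS(S)&=B^\top S+D^\top SC,\\
\cR(S)&=R+D^\top SD, & \cK(S)&=-\cR(S)^{-1}\cS(S).
\end{align*}
We quote the following from \cite[Chapter 6]{YZ}. The Riccati equation
\begin{equation}\label{ric}
\dot\Sigma=\cQ(\Sigma)-\cS(\Sigma)^\top\cR(\Sigma)^{-1}\cS(\Sigma),
\qquad \Sigma(0)=G,
\end{equation}
has a unique solution $\Sigma\ge0$ on $[0,\infty)$, and
\begin{equation}\label{value}
|x|_{\Sigma(t)}^2=\min_{u\in L^2_{\mathbb F}(0,t;\R^m)}
\E\Big[\int_0^t\ell(X,u)\,ds+|X(t)|_G^2\Big],
\end{equation}
where $X$ solves \eqref{model} with $X(0)=x$. The minimum is attained by
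$u(s)=\cK(\Sigma(t-s))X(s)$.

Choose horizons $0<\tau\le T$, and let $t_k=k\tau$ and
$\Theta(s)=\cK(\Sigma(T-s))$. At time $t_k$ the algorithm measures $Y(t_k)$
and solves \eqref{model} on $[t_k,t_{k+1}]$ with
\begin{equation}\label{mpc}
X(t_k)=Y(t_k),\qquad u(t)=\Theta(t-t_k)X(t).
\end{equation}
The same $u$ drives \eqref{sys} until $t_{k+1}$. We denote the resulting
control by $u_{\rm M}$, and from now on $Y$ is the resulting state.

\subsection{Statements of the main results}

The following is assumed throughout.

\begin{assumption}\label{A1}
The plant model is $L^2$-stabilizable: for some constant matrix $\Theta_0$,
the feedback $u=\Theta_0X$ in \eqref{model} gives
$\E\int_0^\infty|X|^2dt<\infty$ for every initial state.
\end{assumption}

Then the algebraic Riccati equation
\begin{equation}\label{are}
\cQ(P)=\cS(P)^\top\cR(P)^{-1}\cS(P)
\end{equation}
has a unique solution $P>0$. This is well known, and Lemma \ref{L1} reproves
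it. Set
\[
U(y)=|y|_P^2,\qquad p=\lambda_{\min}(P),\qquad \Theta_\infty=\cK(P),\qquad
M=Q+\Theta_\infty^\top R\,\Theta_\infty .
\]
Fix any $\lambda>0$ such that
\begin{equation}\label{lam}
M\ge2\lambda P .
\end{equation}
Two rates are defined in \cite[(2.16)]{LMZ}:
\[
\lambda^*=\frac{\lambda_{\min}(M)}{2\lambda_{\max}(P)},\qquad
\lambda_\infty=\frac{\lambda_{\min}(M)}{2\lambda_{\min}(P)} .
\]
The first always satisfies \eqref{lam}. The two agree when $P$ is a multiple
of the identity, in particular when $n=1$.

The letter $K$ denotes positive constants that depend only on
$A,B,C,D,Q,R,\lambda$. They do not depend on $t,x,T,\tau,G$ or on the
constant $L$ below. Finally, $K_1=K_1(G)$ is any constant such that
\begin{equation}\label{K1}
|\Sigma(t)-P|\le K_1e^{-2\lambda t},\qquad t\ge0 .
\end{equation}
Lemma \ref{L1} gives an explicit one for every $G\ge0$.

\subsubsection{Receding horizon control: the exact linear model}

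\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold and let $f=g=0$. There is a constant $K$ with
the following property. Suppose that either
\begin{enumerate}
\item[\rm(i)] $G\ge P$ and $|G-P|\le\min\{1,\lambda/(2K)\}$, or
\item[\rm(ii)] $K(K_1+K_1^2)e^{-2\lambda(T-\tau)}\le\lambda$.
\end{enumerate}
Then $\E|Y(t)|^2\le p^{-1}U(x)e^{-\lambda t}$ for all $t\ge0$, and
\[
0\le J_\infty(x;u_{\rm M})-J_\infty(x;u^*_\infty)
\le KK_1^2|x|^2e^{-4\lambda(T-\tau)},
\]
where $u_\infty^*$ is the control generated by the constant feedback
$\Theta_\infty$.
\end{theorem}

\subsubsection{SMPC: globally Lipschitz modeling error}

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold. Suppose that $f$ and $g$ are $L$-Lipschitz for
the norm $|y|+|u|$, where $0\le L\le1$. There is a constant $K$ such that,
for all $t\ge0$,
\[
\E|Y(t)|^2\le\frac{U(x)}{p}\,e^{\mu t},\qquad
\mu=-2\lambda+K\big[Le^{K\tau}+(K_1+K_1^2)e^{-2\lambda(T-\tau)}\big].
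\]
\end{theorem}

\begin{remark}
These are Theorems 2.1 and 2.2 of \cite{LMZ} with $\lambda$ in place of
$\lambda_\infty$, except that the exponent there contains the further
nonnegative term $K(L+L\tau e^{K\tau})$. The particular constants $K_1$ of
\cite{LMZ} are also covered, after enlarging $K$. Indeed, their (2.17) is at
least $|P|+|G|$, while the constant in Lemma \ref{L1} is at most
$K(|P|+|G|)$. For $G\ge P$, their (2.18) is $n$ times ours.
\end{remark}

\begin{example}[The rate $\lambda_\infty$ fails]\label{E1}
Let $A={\rm diag}(-1,-4)$, $B=C=D=0$, $f=g=0$, $Q=I$, $R=1$ and
$G=P={\rm diag}(1/2,1/8)$. Then $\lambda^*=1$, $\lambda_\infty=4$, and we may
take $K_1=0$. For $x=(1,0)$ we have $|Y(t)|^2=e^{-2t}$. Theorems 2.1 and 2.2
of \cite{LMZ} would bound this by $4e^{-4t}$ and $4e^{-8t}$. Theorem
\ref{T2} gives $4e^{-2t}$, with the exact exponent.
\end{example}

\subsubsection{SMPC: arbitrary nonlinear growth}

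\begin{assumption}\label{A2}
The functions $b$ and $\sigma$ are $C^1$, and $(A,B)$ and $(C,D)$ are their
Jacobians at $(0,0)$.
\end{assumption}

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold. There are a constant $K$ and, for
each $\tau>0$, a radius $r_0>0$ independent of $x,T,G$, with the following
property. Suppose that
\begin{equation}\label{hor}
2K(K_1+K_1^2)e^{-2\lambda(T-\tau)}\le\lambda,\qquad |x|<r\le r_0 .
\end{equation}
Then the closed loop has a unique solution up to
$\zeta=\inf\{t:|Y(t)|\ge r\}$, and
\begin{equation}\label{stop}
\E\big[e^{\lambda\theta}|Y(\theta)|^2\big]\le\frac{U(x)}p
\quad\text{for every bounded stopping time }\theta\le\zeta .
\end{equation}
In particular, with $q=U(x)/(pr^2)$,
\begin{equation}\label{prob}
\Pr(\zeta=\infty)\ge
\Pr\big(|Y(t)|<re^{-\lambda t/2}\text{ for all }t\ge0\big)\ge1-q,
\end{equation}
and, if $q\le1/2$,
\begin{equation}\label{cond}
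\E\big[\,|Y(t)|^2\;\big|\;\zeta=\infty\big]\le\frac{2U(x)}p\,e^{-\lambda t},
\qquad t\ge0 .
\end{equation}
If $b$ and $\sigma$ are $C^2$, one can take $r_0=e^{-K'\tau}/K'$, where $K'$
depends only on $b,\sigma,Q,R,\lambda$.
\end{theorem}

Theorem 2.3 of \cite{LMZ} assumes that $b$ and $\sigma$ have bounded
derivatives of some order $k\ge2$. For $|x|$ below a radius of order
$1/(1+\tau)$, it asserts global existence and \eqref{cond} with exponent
$\lambda^*/2$ and {\it without} the conditioning. The next two examples show
that the conditioning and the smaller radius are both necessary.

\begin{example}[The conditioning cannot be removed]\label{E2}
Let $n=m=1$, $Q=R=1$, $b(y,u)=-y+y^2$ and $\sigma(y,u)=y$. All hypotheses of
\cite{LMZ} on the system hold, with $k=2$ and $P=1$. Whatever $T,\tau,G$ are,
It\^o's formula gives
\[
Y(t)=\frac{x\Phi(t)}{1-x\int_0^t\Phi(s)\,ds},\qquad
\Phi(t)=e^{W(t)-3t/2}.
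\]
Since Wiener measure has full support, $\int_0^1\Phi\,ds$ exceeds any given
number with positive probability. So for {\it every} $x>0$, the state
explodes before time $1$ with positive probability.

Even a global Lipschitz condition does not help. Take instead
$b(y,u)=y-2y/(1+y^2)$, which has the same linearization. For $x>0$,
\[
d\ln Y=\Big(\frac12-\frac2{1+Y^2}\Big)dt+dW .
\]
This drift is always at least $-3/2$, and at least $3/10$ when $Y\ge3$. With
positive probability, $W(1)\ge5/2+\ln(3/x)$ and $W(1+s)-W(1)>-1-s/5$ for all
$s\ge0$. On that event $\ln Y(1)\ge1+\ln3$, and then
$\ln Y(1+s)>\ln3+s/10$ for all $s\ge 0$. Hence $\E|Y(t)|^2\to\infty$.
\end{example}

\begin{example}[The radius can be exponentially small in $\tau$]\label{E3}
Take the system of \cite[Example 2.2]{LMZ}: $b(y,u)=y+y^2/2-u$, $\sigma=0$,
$Q=1$, $R=1/3$ and $G=P=1$. Let $x>0$. On $[0,\tau]$ we have $X=xe^{-2t}$,
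and $z=Y-X$ solves $\dot z=z+Y^2/2$ with $z(0)=0$. Thus $z\ge0$ and
$\dot z\ge z+x^2e^{-4t}/2$. Either $Y$ blows up by time $\tau$, or
$Y(\tau)\ge x^2(e^\tau-e^{-4\tau})/10$. The bound $|Y(\tau)|^2\le2x^2$
therefore forces $x=O(e^{-\tau})$ as $\tau\to\infty$.
\end{example}

\begin{remark}
The proof in \cite{LMZ} drops the factor $1_{\{t<\zeta\}}$ from the
dissipative term in It\^o's formula. This leads to decay of
$\E|Y(t\wedge\zeta)|^2$, although the stopped state no longer moves after
$\zeta$. Estimate \eqref{stop} with $\theta=t\wedge\zeta$ is the valid form
of that step. When $\sigma=0$ the closed loop is deterministic, so $q<1$
gives $\zeta=\infty$ and the conditioning disappears.
\end{remark}

\subsection{Main ideas of the proofs}

Completing the square in $u$ shows that $a(t)P$ bounds $\Sigma(t)$ from below
when $a$ solves a scalar Riccati equation. The feedback $\Theta_\infty$ gives
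a matching upper bound. Together they yield \eqref{K1}.

The prediction error $\e=X-Y$ is reset to zero at every sample. We may
therefore add $w|\e|^2$ to $U(Y)$ at no cost at the start of each interval,
however large the weight $w$ is. Letting $w$ decrease fast enough absorbs the
growth of $\e$, and leaves a pointwise drift inequality with no delay term.
Theorem \ref{T2} integrates this inequality, Theorem \ref{T1} follows from
the case $L=0$, and Theorem \ref{T3} integrates it up to a stopping time.

\section{Preliminary results}

\subsection{Scalar bounds for the Riccati flow}

\begin{lemma}\label{L1}
Under Assumption \ref{A1}, equation \eqref{are} has a unique solution $P>0$.
Let $\lambda$ satisfy \eqref{lam}, and put $\beta=|G-P|/p$ and
$\kappa=\min\{1,\lambda_{\min}(Q)/(2\lambda|P|)\}$. Then
\begin{equation}\label{sand}
-\kappa^{-1}e^{-2\lambda t}P\le\Sigma(t)-P\le\beta e^{-2\lambda t}P,
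\qquad t\ge0,
\end{equation}
and $\Sigma(t)\ge P$ if $G\ge P$. Hence \eqref{K1} holds with
$K_1=|P|\max\{\beta,\kappa^{-1}\}$, and with $K_1=|P|\beta$ if $G\ge P$.
\end{lemma}

The parameters $T$ and $G$ will enter only through
\begin{equation}\label{eta}
\eta:=\max_{T-\tau\le s\le T}|\Sigma(s)-P|,\qquad\text{so that}\quad
\eta+\eta^2\le(K_1+K_1^2)e^{-2\lambda(T-\tau)} .
\end{equation}
For $S\ge0$ we have $\cR(S)\ge R$ and
\[
\cR(S)\big(\cK(S)-\Theta_\infty\big)
=-B^\top(S-P)-D^\top(S-P)(C+D\Theta_\infty).
\]
Consequently
\begin{equation}\label{gain}
|\Theta(s)-\Theta_\infty|\le K\eta,\qquad 0\le s\le\tau .
\end{equation}

\subsection{A Lyapunov function on one sampling interval}

On $[t_k,t_{k+1}]$ let $\e=X-Y$, with $X$ as in \eqref{mpc}, so that
$\e(t_k)=0$. We abbreviate $f(Y,u)$ and $g(Y,u)$ to $f$ and $g$.

\begin{lemma}\label{L2}
Let Assumption \ref{A1} hold. There is a constant $K_*\ge2\lambda$, depending
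only on $A,B,C,D,Q,R,\lambda$, with the following property. Let $0<L\le1$ and
\begin{equation}\label{mu}
\mu\ge-2\lambda+K_*\big(Le^{K_*\tau}+\eta+\eta^2\big).
\end{equation}
Then there is a function $w:[0,\tau]\to[1,\infty)$ such that
$V(t)=U(Y(t))+w(t-t_k)|\e(t)|^2$ satisfies
\begin{equation}\label{step}
\E\big[1_{\{\theta>t_k\}}e^{-\mu\theta}V(\theta)\big]\le
\E\big[1_{\{\theta>t_k\}}e^{-\mu t_k}U(Y(t_k))\big]
\end{equation}
for every $k$ and every stopping time $\theta\le t_{k+1}$ up to which $Y$
exists and for which
\begin{equation}\label{small}
\max\{|f|,|g|\}\le L(|Y|+|u|)\quad\text{on }[t_k,\theta).
\end{equation}
\end{lemma}

\section{Conclusions and open problems}

With the corrections above, the stability theory of \cite{LMZ} follows from
\eqref{sand} and \eqref{step}. We mention two questions.
\begin{enumerate}
\item {\bf Unconditional estimates.} Example \ref{E2} shows that
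mean-square stability depends on the coefficients far from the origin. Which
dissipativity conditions suffice when the modeling error is superlinear?
\item {\bf The admissible radius.} For $C^2$ systems, Theorem \ref{T3} and
Example \ref{E3} show that the worst-case dependence on $\tau$ is
exponential. We have not determined the best exponent.
\end{enumerate}

\section{Appendix}

Let $\cL(y,u)$ be the It\^o drift of $U$ along the plant model. Completing
the square and using \eqref{are} gives
\begin{equation}\label{square}
\cL(y,u):=2\langle Py,Ay+Bu\rangle+|Cy+Du|_P^2
=|u-\Theta_\infty y|_{\cR(P)}^2-\ell(y,u).
\end{equation}
In particular, by \eqref{lam},
\begin{equation}\label{diss}
\cL(y,\Theta_\infty y)=-\ell(y,\Theta_\infty y)=-|y|_M^2\le-2\lambda U(y).
\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T2}]
The coefficients are globally Lipschitz, so $Y$ exists for all time, and
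\eqref{small} always holds. Let $L>0$, and take equality in \eqref{mu}. For
$t\in(t_k,t_{k+1}]$, \eqref{step} with $\theta=t$ gives
$e^{-\mu t}\E U(Y(t))\le e^{-\mu t_k}\E U(Y(t_k))$. By induction on $k$,
\begin{equation}\label{glob}
p\,\E|Y(t)|^2\le\E U(Y(t))\le
U(x)\exp\big\{\big[-2\lambda+K_*(Le^{K_*\tau}+\eta+\eta^2)\big]t\big\}.
\end{equation}
If $L=0$, the hypothesis holds for every $L>0$, and we let $L\downarrow0$.
Now use \eqref{eta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $K\ge K_*(|P|/p)^2$. Then $K_*(\eta+\eta^2)\le\lambda$ in both cases.
Under (ii) this follows from \eqref{eta}. Under (i), Lemma \ref{L1} gives
$\eta\le|P||G-P|/p$, so $\eta+\eta^2\le2(|P|/p)^2|G-P|\le\lambda/K_*$. The
decay estimate is now \eqref{glob} with $L=0$.

Since $f=g=0$, we have $X=Y$. Integrating \eqref{square} along $Y$ over
$[0,t]$ and letting $t\to\infty$ gives
\[
2J_\infty(x;u_{\rm M})
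=U(x)+\E\int_0^\infty|u_{\rm M}-\Theta_\infty Y|_{\cR(P)}^2\,dt .
\]
In the same way, \eqref{diss} gives $2J_\infty(x;u^*_\infty)=U(x)$. By
\eqref{gain} and the decay estimate, the last integral has expectation at
most $K\eta^2|x|^2\le KK_1^2|x|^2e^{-4\lambda(T-\tau)}$, after enlarging $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Take $K=K_*$ in \eqref{hor} and $L=\lambda e^{-K_*\tau}/(2K_*)\le1$. Then
$\eta\le1$, and $\mu=-\lambda$ satisfies \eqref{mu}. By \eqref{gain},
$|u|\le K(|Y|+|\e|)$. Since $f$ and $g$ are $o(|y|+|u|)$ at the origin, there
is $\rho>0$, independent of $x,T,G$, such that the inequality in
\eqref{small} holds whenever $|Y|\le\rho$ and $|\e|\le\rho$. Put
\[
r_0=\rho\,e^{-\lambda\tau/2}(1+|P|)^{-1/2}.
\]
In the $C^2$ case, Taylor's formula lets us take $\rho$ proportional to $L$,
which gives the stated form of $r_0$.

On each sampling interval, $u$ is a continuous adapted process determined by
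$Y(t_k)$ and $W$. As $b$ and $\sigma$ are locally Lipschitz, $Y$ exists
uniquely until it explodes, hence up to $\zeta$.

Let $\theta\le\zeta$ be a bounded stopping time and let
$N(t)=e^{\lambda t}U(Y(t))$. Fix $k$ and set
\[
\theta_1=\theta\wedge t_{k+1},\qquad
\theta_2=\theta_1\wedge\inf\{t\ge t_k:|\e(t)|\ge\rho\}.
\]
On the event $\{\theta>t_k\}=\{\theta_2>t_k\}$ we claim that
$N(\theta_1)\le e^{\lambda\theta_2}V(\theta_2)$. This is clear if
$\theta_2=\theta_1$. Otherwise $|\e(\theta_2)|=\rho$, and since $w\ge1$ and
$|Y(\theta_1)|\le r$,
\[
V(\theta_2)\ge\rho^2\ge e^{\lambda\tau}|P|r^2
\ge e^{\lambda(\theta_1-\theta_2)}U(Y(\theta_1)).
\]
Now apply \eqref{step} to $\theta_2$. As
$\theta\wedge t_{k+1}=\theta\wedge t_k$ on $\{\theta\le t_k\}$, we obtain
$\E N(\theta\wedge t_{k+1})\le\E N(\theta\wedge t_k)$. Induction on $k$ gives
$\E N(\theta)\le U(x)$, and \eqref{stop} follows.

Let $\theta_*=\inf\{t:|Y(t)|\ge re^{-\lambda t/2}\}\le\zeta$. Applying
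\eqref{stop} to $t\wedge\theta_*$ gives $\Pr(\theta_*\le t)\le q$ for all
$t$, which is \eqref{prob}. Applying it to $t\wedge\zeta$ gives
$\E[1_{\{\zeta=\infty\}}|Y(t)|^2]\le p^{-1}U(x)e^{-\lambda t}$. Dividing by
$\Pr(\zeta=\infty)\ge1/2$ gives \eqref{cond}.
\end{proof}

\subsection{Proofs of the preliminary results}

\begin{proof}[Proof of Lemma \ref{L1}]
{\bf Existence.} For $G=0$, \eqref{value} shows that $\Sigma(t)$ is
nondecreasing and bounded by the cost of the feedback $\Theta_0$. Its limit
is an equilibrium of \eqref{ric}, and is positive definite because
$\dot\Sigma(0)=Q>0$. The argument below applies to any solution $P>0$ of
\eqref{are} and shows that $\Sigma(t)\to P$. So it also proves uniqueness.

{\bf Upper bound.} Use $u=\Theta_\infty X$ in \eqref{value}. By \eqref{diss},
the expected running cost is $U(x)-\E U(X(t))$, and
$\E U(X(t))\le e^{-2\lambda t}U(x)$. Since $G\le(1+\beta)P$, we get
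$|x|_{\Sigma(t)}^2\le(1+\beta e^{-2\lambda t})U(x)$.

{\bf Lower bound.} Let $0\le a\le1$. We use \eqref{square}, $\cR(P)\ge R$,
the identity
\[
a|u-z|_R^2+(1-a)|u|_R^2=|u-az|_R^2+a(1-a)|z|_R^2
\]
with $z=\Theta_\infty y$, and then $M\ge2\lambda P$ and
$Q\ge2\lambda\kappa P$. For all $y$ and $u$,
\begin{align*}
a\cL(y,u)+\ell(y,u)
&=a|u-\Theta_\infty y|_{\cR(P)}^2+(1-a)\ell(y,u)\\
&\ge(1-a)\big(a|y|_M^2+(1-a)|y|_Q^2\big)\\
&\ge2\lambda(1-a)\big(a+\kappa(1-a)\big)U(y).
\end{align*}
Suppose now that $a:[0,\infty)\to[0,1]$ satisfies
\[
\dot a=2\lambda(1-a)\big(a+\kappa(1-a)\big),\qquad a(0)P\le G .
\]
By It\^o's formula, for every control in \eqref{value} the function
\[
s\longmapsto a(t-s)\,\E U(X(s))+\E\int_0^s\ell(X,u)\,ds'
\]
is nondecreasing on $[0,t]$. Comparing $s=0$ with $s=t$ gives
$a(t)P\le\Sigma(t)$. If $G\ge P$, take $a\equiv1$. For any $G\ge0$, take the
solution with $a(0)=0$, namely
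\[
a(t)=1-\frac1{1-\kappa+\kappa e^{2\lambda t}}
\ge1-\kappa^{-1}e^{-2\lambda t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Put $v=u-\Theta_\infty Y=(\Theta-\Theta_\infty)(Y+\e)+\Theta_\infty\e$. Then
\begin{align*}
dY&=\big[(A+B\Theta_\infty)Y+Bv+f\big]dt
+\big[(C+D\Theta_\infty)Y+Dv+g\big]dW,\\
d\e&=(A\e-f)\,dt+(C\e-g)\,dW .
\end{align*}
Write $\cD$ for the It\^o drift and let $h=|v|+|f|+|g|$. By \eqref{diss},
\[
\cD U(Y)\le-2\lambda U(Y)+K(|Y|h+h^2),\qquad
\cD|\e|^2\le K(|\e|^2+|f|^2+|g|^2).
\]
On $[t_k,\theta)$, \eqref{gain} and \eqref{small} give
\[
|v|\le K\big(\eta|Y|+(1+\eta)|\e|\big),\qquad
|f|+|g|\le KL(1+\eta)(|Y|+|\e|).
\]

If $\eta>1$, take $w\equiv1$. Then $h\le K\eta(|Y|+|\e|)$, so
$\cD V\le K\eta^2V$.

If $\eta\le1$, then $h\le K((\eta+L)|Y|+|\e|)$. Using
$|Y||\e|\le L|Y|^2+L^{-1}|\e|^2$, we find a constant $c\ge2\lambda$, with the
same dependence as $K$, such that
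\[
\cD U(Y)\le\big[-2\lambda+c(\eta+L)\big]U(Y)+\frac cL|\e|^2,\qquad
\cD|\e|^2\le cL^2U(Y)+c|\e|^2 .
\]
Take $w(s)=L^{-1}e^{3c(\tau-s)}$. In the resulting bound for $\cD V$, the
coefficient of $|\e|^2$ is $c/L+cw+\dot w\le-cw\le-2\lambda w$. Also
$cL^2w\le cLe^{3c\tau}$. Hence
\[
\cD V\le\big[-2\lambda+c\eta+2cLe^{3c\tau}\big]V .
\]

In both cases, a large enough $K_*$ gives $\cD V\le\mu V$ on $[t_k,\theta)$.
So on $\{\theta>t_k\}\in\mathcal F_{t_k}$, the process $e^{-\mu t}V(t)$,
started at $t_k$ and stopped at $\theta$, is a nonnegative local
supermartingale. Since $V(t_k)=U(Y(t_k))$, Fatou's lemma gives \eqref{step}.
\end{proof}

\end{document}
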